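\documentclass[review]{elsarticle}

\usepackage{hyperref}
\usepackage{amsmath,amssymb,amsthm,bm}

\journal{}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\conv}{conv}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\bm{\sigma}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{frontmatter}

\title{The number of Boolean securities needed for computation in a distributed information market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a market with exact prices in which $N$ myopic, truthful players hold one bit each and trade several Boolean securities.
For every Boolean function $g$, we construct $\lceil N\log_3 2\rceil+3$ securities, one of which is $g$, such that the price of $g$ converges to its true value under every common prior.
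Almost all $g$ require $N\log_3 2-O(\log N)$ securities.
For each nonconstant $g$, the least number of securities is at most the threshold decision tree depth of $g$, and at least its square root up to a logarithmic factor.
If only priors with full support and independent bits are allowed, $O(\log^* N)$ fixed additional securities suffice for all $g$.
For totally symmetric priors with full support, seven suffice.
\end{abstract}

\begin{keyword}
Distributed information market; Common knowledge equilibrium; Security design; Threshold decision tree
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}
An event is common knowledge when everyone knows it, everyone knows this fact, and the same holds at every higher order.
Aumann showed that agents with a common prior cannot have different posteriors that are common knowledge \cite{Aum1976}.
Repeated announcement of posteriors produces such an agreement \cite{GeaPol1982}, and so does repeated announcement of a suitable aggregate, such as a price \cite{McKPag1986,NBGMP1990}.
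The agreed value can nevertheless differ from the one the agents would obtain by pooling their information.

Feigenbaum et al.\ treated this as a question about computation \cite{FFPS2005}.
In their model each player holds one bit, and a security pays a Boolean function $g$ of the bits.
The price reaches the true value under every prior exactly when $g$ is a weighted threshold function.
Ueda found that parity and totally symmetric securities are also computed under particular priors \cite{Ued2020}.
He asked what happens for other securities, and how convergence depends on the geometry of $g^{-1}(1)$ and $g^{-1}(-1)$.

A market organizer cannot choose the prior, but can offer more securities.
Feigenbaum et al.\ asked how many threshold securities are needed to implement a given function, and related this to the size of threshold circuits \cite{FFPS2005}.
Chen et al.\ showed that one real-valued security is enough when the signal structure is known, and that choosing the fewest from a prescribed list of Boolean securities is NP-hard \cite{CRV2012}.
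They also gave lower bounds for unknown signal structures.
These works do not determine which functions a market can compute with $k$ freely chosen Boolean securities when $k\geq 2$.

We study this question for myopic, truthful players and exact prices.
Let $s(g)$ be the least number of Boolean securities, counting $g$ itself, with which the price of $g$ converges to the true value under every prior.
There are three main results.
\begin{enumerate}
\item Every $g$ on $N$ bits has $s(g)\leq\lceil N\log_3 2\rceil+3$, and almost all $g$ have $s(g)\geq N\log_3 2-O(\log N)$.
In this sense a security with two payoffs is worth $\log_2 3$ bits.
\item For every nonconstant $g$, $s(g)$ is polynomially related to the number of adaptive threshold queries needed to evaluate $g$.
This extends the threshold characterization, up to a polynomial, to any number of securities.
\item Far fewer securities are needed for the kinds of priors considered in Ref.~\cite{Ued2020}.
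A fixed list of $O(\log^* N)$ securities reveals the whole state under every full-support prior with independent bits.
A fixed list of seven does so under every full-support totally symmetric prior.
\end{enumerate}

Section~\ref{sec:model} defines the market, and section~\ref{sec:previous} recalls earlier results.
Sections~\ref{sec:general}, \ref{sec:individual} and \ref{sec:priors} prove the three results in turn.
Section~\ref{sec:discussion} discusses their limits.

\section{Model}
\label{sec:model}
Player $i\in\{1,\dots,N\}$ privately observes $\sigma_i\in\{1,-1\}$.
We also use the bit $x_i=(1+\sigma_i)/2$.
The state $\bs=(\sigma_1,\dots,\sigma_N)$ is drawn from a common prior $\mathcal{P}$.
There are $k$ securities, with commonly known payoffs $g_1(\bs),\dots,g_k(\bs)\in\{1,-1\}$.
The first, $g=g_1$, is the target, and the others are auxiliary.
We write $z_j=(1+g_j)/2$ for the corresponding payoffs in $\{0,1\}$, and $\bm{z}=(z_1,\dots,z_k)$.

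Each security is traded as in Refs.~\cite{FFPS2005,Ued2020}, and all $k$ prices are announced after each round.
Thus each player bids her conditional expectation, and each clearing price is the average bid.
Starting from $\mathcal{S}^0(\bs)=\supp\mathcal{P}$, the dynamics at $\bs\in\supp\mathcal{P}$ is
\begin{align}
 b^{(j)}_{i,t}(\bs) &= \E_{\mathcal{P}}\left[ g_j(\hat{\bs}) \mid \hat{\bs}\in\mathcal{S}^t(\bs),\ \hat{\sigma}_i=\sigma_i \right], \\
 c^{(j)}_{t+1}(\bs) &= \frac{1}{N}\sum_{i=1}^N b^{(j)}_{i,t}(\bs), \\
 \mathcal{S}^{t+1}(\bs) &= \left\{ \hat{\bs}\in\mathcal{S}^t(\bs) : c^{(j)}_{t+1}(\hat{\bs})=c^{(j)}_{t+1}(\bs) \text{ for all } j \right\}.
\end{align}
The securities \emph{compute $g$ under $\mathcal{P}$} if $c^{(1)}_t(\bs)\to g(\bs)$ for every $\bs\in\supp\mathcal{P}$.
Nothing is required of the auxiliary prices.
We define $s(g)$ as the least $k$ for which one list of $k$ securities computes $g$ under every prior.
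As in Ref.~\cite{FFPS2005}, priors without full support are included.

A \emph{halfspace} is a set of states $\{\bs:F(\bs)>0\}$ with $F$ affine.
Since there are finitely many states, $F$ can be chosen not to vanish at any of them, and the complement of a halfspace is a halfspace.
A \emph{threshold decision tree} is a binary decision tree whose queries ask whether $\bs$ lies in a halfspace \cite{GroTur1991}.
The least depth of such a tree that evaluates $g$ is denoted by $D(g)$.

\section{Previous studies}
\label{sec:previous}
Two results on a single security are our starting point.
\begin{theorem}[Feigenbaum et al.\ \cite{FFPS2005}]
\label{thm:FFPS}
$s(g)=1$ if and only if $g^{-1}(1)$ is a halfspace.
\end{theorem}
\begin{theorem}[Ueda \cite{Ued2020}]
\label{thm:Ueda}
The security $g$ alone computes $g$ under a full-support prior $\mathcal{P}$ in each of the following cases:
(a) $g=\pm\prod_{i\in T}\sigma_i$ for a set $T$ of players, and the $\sigma_i$ are independent with a common nonzero mean;
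(b) $g$ and $\mathcal{P}$ are totally symmetric, that is, invariant under permutations of the players, and $\Cov_{\mathcal{P}}(g,\sigma_1)\neq0$.
\end{theorem}

Call a distribution $\mu$ on states \emph{stalled} if $\Cov_\mu(z_j,\sigma_i)=0$ for all $i$ and $j$.
The next lemma adapts known criteria to our setting.
Condition (ii) comes from Refs.~\cite{NBGMP1990,FFPS2005,CRV2012}, and the dual condition (iii) from Refs.~\cite{DeMSki1999,Ost2012}.
We include the proof.
\begin{lemma}
\label{lem:criterion}
The following are equivalent.
\begin{enumerate}
\item[(i)] The securities compute $g$ under every prior.
\item[(ii)] $g$ is constant on the support of every stalled distribution.
\item[(iii)] For every $\bm{p}\in\mathbb{R}^k$ with $0<p_1<1$, there is an affine map $L_{\bm{p}}:\mathbb{R}^N\to\mathbb{R}^k$ such that
\begin{equation}
 \langle \bm{z}(\bs)-\bm{p},\, L_{\bm{p}}(\bs)\rangle>0 \quad\text{for all states } \bs.
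 \label{eq:dual}
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Assume (ii).
The sets $\mathcal{S}^t(\bs)$ decrease, so they eventually equal a fixed set.
Let $\mu$ be the prior conditioned on this set.
Each price $c^{(j)}=N^{-1}\sum_i\E_\mu[g_j\mid\sigma_i]$ is constant on it, and hence
\[
 0=\Cov_\mu(g_j,c^{(j)})=\frac1N\sum_i\Var_\mu\left(\E_\mu[g_j\mid\sigma_i]\right).
\]
So $\mu$ is stalled, and (i) follows.
Conversely, if the prior is a stalled $\mu$, then every bid for $g_j$ equals $\E_\mu g_j$ in every round, because the signals are binary.
Thus (i) implies (ii).

Condition (ii) fails exactly when, for some $\bm{p}$ with $0<p_1<1$, the zero matrix is a convex combination of the matrices $(\bm{z}(\bs)-\bm{p})(1,\bs)^{\mathsf T}$.
By the separation theorem, zero lies outside their convex hull exactly when some $L_{\bm{p}}$ satisfies Eq.~(\ref{eq:dual}).
\end{proof}

The same works contain the following argument for sufficiency.
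\begin{lemma}
\label{lem:nested}
Let $\mu$ be a distribution and $u$ a real function with $\Cov_\mu(u,\sigma_i)=0$ for all $i$.
Suppose that for every $\theta$ the set $\{u>\theta\}$ agrees on $\supp\mu$ with a halfspace.
Then $u$ is constant on $\supp\mu$.
\end{lemma}
\begin{proof}
Take $\theta=\E_\mu u$, and let $F$ define the corresponding halfspace without vanishing at any state.
The function $(u-\theta)F$ is nonnegative on $\supp\mu$ and has mean $\Cov_\mu(u,F)=0$.
So $u=\theta$ there.
\end{proof}

\section{General security}
\label{sec:general}
Offering $g$ together with all $N$ bits gives $s(g)\leq N+1$.
Our first main result determines how much can be saved for a general $g$.
\begin{theorem}
\label{thm:general}
\begin{enumerate}
\item[(a)] Every Boolean function $g$ of $N$ bits satisfies $s(g)\leq\lceil N\log_3 2\rceil+3$.
\item[(b)] As $N\to\infty$, all but $2^{o(2^N)}$ of the $2^{2^N}$ Boolean functions satisfy $s(g)>N\log_3 2-5\log_3 N$.
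\end{enumerate}
\end{theorem}

The idea for (a) is that a security can reveal a bit $x$ without always being equal to it.
On $g^{-1}(-1)$ it may equal either $x$ or a second bit $u$, provided that $u$ is an affine function of earlier securities.
When $u\neq x$, this choice is free to carry other information.
If $u$ is balanced, the number of available payoff vectors grows by the factor $3/2$ for either value of $x$.
The difficulty is that $u$ is no longer balanced afterwards, so new balanced affine functions must be produced as fast as they are used.

\begin{proof}[Proof of (a)]
Put $m=\lceil N\log_3 2\rceil\leq N$ and $Y=\sum_{i>m}2^{i-m-1}x_i$.
A state is specified by $x_1,\dots,x_m$ and the affine function $Y$, which takes $2^{N-m}\leq(3/2)^m$ consecutive integer values.
Besides $g$, we offer $m+2$ securities with payoffs $\bm{w}=(w_{-1},w_0,w_1,\dots,w_m)\in\{0,1\}^{m+2}$ of the form
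\begin{equation}
 \bm{w}(\bs)=
 \begin{cases}
 (0,0,x_1,\dots,x_m) & \text{if } g(\bs)=1,\\
 \Phi(\bs) & \text{if } g(\bs)=-1.
 \end{cases}
 \label{eq:securities}
\end{equation}
The map $\Phi$ is constructed below and does not depend on $g$.

\emph{Step 1: two deduction rules.}
Suppose that $\mu$ is stalled and that $\lambda=\mu(g=1)$ lies in $(0,1)$.
Let $\alpha$ and $\beta$ be $\mu$ conditioned on $g=1$ and on $g=-1$, respectively.
Call any $\beta$ arising in this way an \emph{obstruction}.
By Lemma~\ref{lem:criterion}, it suffices to choose $\Phi$ so that there is no obstruction.

Since $\Cov_\mu(g,\sigma_i)=0$, we have $\E_\alpha\bs=\E_\beta\bs$.
A bit $x_i$ that is constant under one of $\alpha,\beta$ therefore has the same constant value under the other.
As their supports are disjoint, \emph{an obstruction is never a point mass}.
Equality of the means also gives
\begin{equation}
 0=\Cov_\mu(v,\sigma_i)=\lambda\Cov_\alpha(v,\sigma_i)+(1-\lambda)\Cov_\beta(v,\sigma_i)
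 \label{eq:split}
\end{equation}
for every affine function $v$ of $\bm{w}$.

Suppose that $x_1,\dots,x_j$ are constant under $\beta$, and let $u$ be an affine function of $w_{-1},\dots,w_j$.
By Eq.~(\ref{eq:securities}), $u$ is constant under $\alpha$.
We obtain two rules.
\begin{enumerate}
\item[(A)] If every set $\{u>\theta\}$ agrees on $\supp\beta$ with a halfspace, then $u$ is constant under $\beta$.
\item[(B)] If $u\in\{0,1\}$ and $w_{j+1}\in\{x_{j+1},u\}$ on $\supp\beta$, then $x_{j+1}$ is constant under $\beta$.
\end{enumerate}
Rule (A) follows from Eq.~(\ref{eq:split}) and Lemma~\ref{lem:nested}.
For (B), put $v=w_{j+1}-u$.
On $\supp\beta$ we have $v\geq0$ where $x_{j+1}=1$ and $v\leq0$ where $x_{j+1}=0$, so $\Cov_\beta(v,x_{j+1})\geq0$.
Also $\Cov_\alpha(v,x_{j+1})=\Var_\alpha(x_{j+1})$.
Equation~(\ref{eq:split}) forces this variance to vanish, which proves (B).

\emph{Step 2: a recurrence.}
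For integers $n,b\geq0$, define nonnegative integers
\begin{equation}
 V_n(b)=
 \begin{cases}
 0 & (b\leq1),\\
 3^n2^{b-n} & (b\geq2,\ n\leq2),\\
 V_{n-2}(b-2)+V_{n-3}(b)+V_{n-3}(b+1) & (b\geq2,\ n\geq3).
 \end{cases}
 \label{eq:V}
\end{equation}
Let $f(b)=2^b-\frac43\left(\frac32\right)^b$.
We claim that $V_n(b)\geq(3/2)^nf(b)$.
This holds in the first case because $f(0)<0=f(1)$, and in the second because $f(b)\leq2^b$.
The third case follows by induction on $n$, since
\[
 \frac49f(b-2)+\frac8{27}\left(f(b)+f(b+1)\right)
 =2^b-\frac{76}{81}\cdot\frac43\left(\frac32\right)^b\geq f(b).
\]
As $f(2)=1$, we obtain
\begin{equation}
 V_m(2)\geq(3/2)^m\geq2^{N-m}.
 \label{eq:capacity}
\end{equation}

\emph{Step 3: construction of $\Phi$.}
A \emph{node} of level $j\in\{0,\dots,m\}$ and rank $b\geq0$ consists of
\begin{itemize}
\item fixed values of $x_1,\dots,x_j$;
\item an interval $I$ of values of $Y$ with $|I|\leq V_{m-j}(b)$;
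\item a set $H\subseteq\{0,1\}^{j+2}$ and affine functions $u_1,\dots,u_b$ of $(w_{-1},\dots,w_j)$ that together map $H$ bijectively onto $\{0,1\}^b$.
\end{itemize}
We call $u_1,\dots,u_b$ \emph{coordinates} on $H$.
The states of the node are those with the given $x_1,\dots,x_j$ and with $Y\in I$.

We prove the following claim by induction on $n=m-j$:
\emph{$\Phi$ can be defined on the states of any node, with its first $j+2$ entries in $H$, so that no obstruction is supported on these states, however $\Phi$ is defined elsewhere.}
By Eq.~(\ref{eq:capacity}), the set of all states with $H=\{0,1\}^2$ is a node of level $0$ and rank $2$.
The claim therefore proves (a).

There is nothing to prove if $I$ is empty, so we may assume $b\geq2$.
While defining $\Phi$, we record what follows for an obstruction $\beta$ supported on the node.

Put $\ell=\min(n,2)$.
For each value $\xi\in\{0,1\}^\ell$ of $(x_{j+1},\dots,x_{j+\ell})$, let $H_\xi$ consist of all extensions of vectors in $H$ by entries
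\begin{equation}
 w_{j+i}\in\{\xi_i,u_i\}\qquad(1\leq i\leq\ell).
\end{equation}
On the states with this $\xi$, the first $j+\ell+2$ entries of $\Phi$ will lie in $H_\xi$.
Rule (B), used $\ell$ times, shows that $\xi$ is constant under $\beta$.
We may thus treat each $\xi$ separately.

With $\xi$ fixed, $\bar u_i=u_i\oplus\xi_i$ and $\bar w_i=w_{j+i}\oplus\xi_i$ are affine functions, where $\oplus$ is addition modulo $2$.
On $H_\xi$, each pair $(\bar u_i,\bar w_i)$ with $i\leq\ell$ ranges over
\[
 (0,0),\quad(1,0),\quad(1,1).
\]
These pairs and $u_{\ell+1},\dots,u_b$ vary independently and determine the element of $H_\xi$.
In particular $|H_\xi|=3^\ell2^{b-\ell}$.

Suppose first that $n\leq2$.
Then all of $x_1,\dots,x_m$ are fixed, and $|I|\leq|H_\xi|$.
Define $\Phi$ with values in $H_\xi$ so that $u=\sum_i2^iw_i$ is strictly increasing in $Y$.
By rule (A), $u$ and hence $Y$ are constant under $\beta$.
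Then $\beta$ is a point mass, which is impossible.

Now suppose that $n\geq3$.
Split $H_\xi$ into three parts $H_{\xi,r}$ according to the affine function $r=\bar u_1+\bar u_2$.
The parts have the following coordinates:
\[
 \begin{array}{c|l|c}
 r & \text{coordinates on } H_{\xi,r} & \text{number}\\ \hline
 0 & u_3,\dots,u_b & b-2\\
 1 & \bar u_1,\ \bar w_1+\bar w_2,\ u_3,\dots,u_b & b\\
 2 & \bar w_1,\ \bar w_2,\ u_3,\dots,u_b & b
 \end{array}
\]
For $r=1$ this holds because exactly one $\bar u_i$ equals $1$, the corresponding $\bar w_i$ is arbitrary, and the other is $0$.

Write $x=x_{j+3}$ and $Y'=Y-\min I$.
We require the first $j+4$ entries of $\Phi$ to lie in $H_{\xi,r}$, where
\begin{equation}
 r=
 \begin{cases}
 0 & \text{if } Y'<V_{n-2}(b-2),\\
 1 & \text{if } V_{n-2}(b-2)\leq Y'<V_{n-2}(b-2)+V_{n-3}(b+x),\\
 2 & \text{otherwise}.
 \end{cases}
 \label{eq:r}
\end{equation}
Any function of the single bit $x$ is affine.
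Hence $\{r>0\}$ and $\{r>1\}$ are given by halfspaces, and rule (A) shows that $r$ is constant under $\beta$.

The first condition in Eq.~(\ref{eq:r}) does not involve $x$.
So the states with $r=0$, together with $H_{\xi,0}$, form a node of level $j+2$ and rank $b-2$.

For $r\in\{1,2\}$, we further require $w_{j+3}\in\{x,r-1\}$.
In these cases rule (B) shows that $x$ is also constant under $\beta$.
For fixed $r$ and $x$, the allowed values of $(w_{-1},\dots,w_{j+3})$ form the set $H_{\xi,r}\times\{x,r-1\}$.
It has the $b$ coordinates in the table, and the additional coordinate $w_{j+3}$ when $x\neq r-1$.
So it has $b+x$ coordinates if $r=1$, and $b+1-x$ if $r=2$.
By Eqs.~(\ref{eq:V}) and (\ref{eq:r}), the corresponding intervals contain at most $V_{n-3}(b+x)$ and $V_{n-3}(b+1-x)$ values of $Y$.
Each pair $(r,x)$ therefore gives a node of level $j+3$.

These new nodes, over all $\xi$, partition the states of the original node, and $\beta$ is supported on one of them.
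Define $\Phi$ on each by the induction hypothesis.
This meets all the requirements above and leaves no obstruction.
\end{proof}

Part (b) is a counting argument in the manner of Shannon \cite{Sha1949}.
\begin{proof}[Proof of (b)]
Let $k=\lfloor N\log_3 2-5\log_3N\rfloor$, with $N$ large, and suppose that $s(g)\leq k$.
By repeating securities, we may assume that exactly $k$ are used.
Consider the maps $L_{\bm{p}}$ of Lemma~\ref{lem:criterion} for the $3^{k-1}$ points
\[
 \bm{p}\in\left\{\tfrac12\right\}\times\left\{0,\tfrac12,1\right\}^{k-1}.
\]
These maps determine $g$.
Indeed, suppose that two lists $\bm{z},\bm{z}'$ satisfy Eq.~(\ref{eq:dual}) with the same maps, and that $z_1(\bs)\neq z_1'(\bs)$.
Then $\bm{p}=(\bm{z}(\bs)+\bm{z}'(\bs))/2$ is one of the points above.
The vectors $\bm{z}(\bs)-\bm{p}$ and $\bm{z}'(\bs)-\bm{p}$ are opposite, so they cannot both satisfy Eq.~(\ref{eq:dual}).

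After scaling, each $L_{\bm{p}}$ solves the system $\langle2(\bm{z}(\bs)-\bm{p}),L(\bs)\rangle\geq1$.
This system has $n=k(N+1)$ unknowns and integer coefficients of absolute value at most $2$.
Take a basic feasible solution, apply Cramer's rule and clear the denominator.
This gives a solution of Eq.~(\ref{eq:dual}) with integer entries of absolute value at most $(2n)^n$.
The number of possible $g$ is therefore at most
\[
 \left(2(2n)^n+1\right)^{n3^{k-1}}=2^{O(3^kN^4\log N)}=2^{o(2^N)}.
 \qedhere
\]
\end{proof}

The same bound on weights shows that there are $2^{O(N^2\log N)}$ halfspaces.
Counting trees then gives $D(g)\geq N-3\log_2N$ for almost all $g$.
So, for almost all $g$, the number of securities needed is smaller than the number of adaptive threshold queries by the factor $\log_23+o(1)$.

\section{Individual security}
\label{sec:individual}
We now ask which particular functions can be computed with few securities.
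Our second main result says that, up to a polynomial, they are the functions with shallow threshold decision trees.
The bounds do not involve $N$.
\begin{theorem}
\label{thm:tree}
There is an absolute constant $C$ such that every nonconstant Boolean function $g$ satisfies
\begin{equation}
 s(g)\leq D(g)\leq C\,s(g)^2\log^2\left(2s(g)\right).
\end{equation}
\end{theorem}

The proof uses two classical facts about a $d$-dimensional convex body $K$ with centroid $\bm{p}$.
First, every closed halfspace containing $\bm{p}$ contains at least a fraction $1/e$ of the volume of $K$ \cite{Gru1960}.
Second, $-(K-\bm{p})\subseteq d(K-\bm{p})$ \cite{Sch2014}.
We run the center-of-gravity method \cite{New1965} in the space of prices.
Cutting planes have been used for communication protocols in Ref.~\cite{VWW2020}, and combined with lattice potentials in Ref.~\cite{Jia2022}.

\begin{proof}
For the first inequality, take a tree of depth $D=D(g)$, padded so that all leaves have depth $D$.
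Offer $g$ and, for each $j<D$, the answer to the $j$th query on the path of $\bs$.
Let $\mu$ be stalled.
If the first $j-1$ answers are constant on $\supp\mu$, then the $j$th is given there by one halfspace, so it is constant by Lemma~\ref{lem:nested}.
Thus $\supp\mu$ reaches a single vertex of depth $D-1$.
There $g^{-1}(1)$ agrees with a halfspace, so $g$ is constant too.
Lemma~\ref{lem:criterion} gives $s(g)\leq D$.

For the second inequality, let $k=s(g)$ and $\varepsilon=1/(2k^3)$.
We describe a query procedure that maintains a set $Z\subseteq\{0,1\}^k$ containing $\bm{z}(\bs)$.
Initially $Z=\{0,1\}^k$.
The procedure stops when the first coordinate is constant on $Z$, since $g(\bs)$ is then known.

\emph{One iteration.}
Let $K=\conv Z$ have dimension $d\geq1$ and centroid $\bm{p}$.
The first coordinate is not constant on $K$, so $0<p_1<1$.
Choose $\bm{v}_1,\dots,\bm{v}_d\in K-\bm{p}$ spanning a parallelepiped of largest volume.
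By Cramer's rule, every $\bm{y}\in K$ has the form
\[
 \bm{y}=\bm{p}+\sum_{i=1}^d a_i(\bm{y})\bm{v}_i,\qquad|a_i(\bm{y})|\leq1.
\]
The numbers $u_i=\langle\bm{v}_i,L_{\bm{p}}(\bs)\rangle$ are affine functions of $\bs$.
By Eq.~(\ref{eq:dual}), $\sum_ia_i(\bm{z}(\bs))u_i>0$.
In particular $M=\max_i|u_i|$ is positive.

With $2d-1$ threshold queries, find which $u_i$ are positive and an index $i^*$ with $|u_{i^*}|=M$.
On this branch $M$ is affine in $\bs$, so ``$u_i>\theta M$'' is a threshold query.
Binary search, with $O(k\log(2k))$ queries in all, gives numbers $\hat u_i$ with $|\hat u_i-u_i/M|\leq\varepsilon$ and $\hat u_{i^*}=\pm1$.
The affine function $\psi(\bm{y})=\sum_ia_i(\bm{y})\hat u_i$ is now known, and $\psi(\bm{z}(\bs))>-d\varepsilon$.
Replace $Z$ by $Z'=\{\bm{y}\in Z:\psi(\bm{y})>-d\varepsilon\}$.

\emph{Volume removed.}
We have $\psi(\bm{p})=0$ and $|\psi(\bm{p}+\bm{v}_{i^*})|=1$.
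By the second fact, some $\bm{y}_0\in K$ has $\psi(\bm{y}_0)\leq-1/d$.
Put $\lambda=d^2\varepsilon\leq1/(2d)$.
The map $\bm{y}\mapsto(1-\lambda)\bm{y}+\lambda\bm{y}_0$ sends $K\cap\{\psi\leq0\}$ into $K\cap\{\psi\leq-d\varepsilon\}$.
By the first fact, the latter set has at least a fraction $(1-\lambda)^d/e\geq1/(2e)$ of the volume of $K$.
It is disjoint from $\conv Z'$.

\emph{Number of iterations.}
For a $d$-dimensional polytope $Q$ with vertices in $\mathbb{Z}^k$, let $\nu(Q)$ be $d!$ times its volume, normalized so that the integer lattice in its affine hull has covolume $1$.
This is a positive integer, and $\nu([0,1]^k)=k!$.
It is monotone under inclusion even when the dimensions differ.
To see this, adjoin vertices of the larger polytope to the smaller one, raising the dimension by one each time until the dimensions agree.
Each step forms a pyramid and multiplies $\nu$ by its lattice height, which is a positive integer.

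Each iteration therefore either lowers $d$ without raising $\nu(K)$, or multiplies $\nu(K)$ by at most $1-1/(2e)$.
There are at most $k+2e\ln k!=O(k\log(2k))$ iterations, which proves the bound.
\end{proof}

Lower bounds for threshold decision trees now apply to markets.
For example, the inner product modulo $2$ of two strings of $N/2$ bits has $D(g)=\Omega(N)$ \cite{GroTur1991}.
It therefore needs $\Omega(\sqrt N/\log N)$ Boolean securities, however they are chosen.

The next proposition treats the two classes of securities in Theorem~\ref{thm:Ueda}.
It also shows that the ratio $D(g)/s(g)$ is unbounded, so Theorem~\ref{thm:tree} cannot be improved to a linear relation.
\begin{proposition}
\label{prop:examples}
\begin{enumerate}
\item[(a)] Every totally symmetric $g$ has $s(g)\leq\lceil\log_2(N+1)\rceil$.
The parity $g=\prod_{i=1}^N\sigma_i$ has $s(g)\geq1+\frac14\log_2N$.
\item[(b)] Let the $N=\binom n2$ bits specify a graph on $n\geq2$ vertices, and let $g=1$ when it is connected.
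Then $s(g)\leq n$, whereas $D(g)=\Omega(n\log\log n)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) The upper bound follows from Theorem~\ref{thm:tree} and binary search on $\sum_ix_i$.
Suppose that $k$ securities compute parity under every prior.
For $\bm{y},\bm{y}'\in\{0,1\}^k$ with $y_1=1$ and $y_1'=0$, consider the halfspace
\[
 \left\{\bs:\langle\bm{y}-\bm{y}',L_{(\bm{y}+\bm{y}')/2}(\bs)\rangle>0\right\}.
\]
By Eq.~(\ref{eq:dual}), it contains all states with payoff $\bm{y}$ and none with payoff $\bm{y}'$.
Parity changes along every edge of the cube, so these $4^{k-1}$ halfspaces cut all edges.
One halfspace cuts at most a fraction $N^{-1/2}$ of the edges, because a threshold function has total influence at most $\sqrt N$ \cite{ODo2014}.
Hence $4^{k-1}\geq\sqrt N$.

(b) Let $y_v$ indicate that vertex $v$ lies in the component of vertex $1$, and offer $g,y_2,\dots,y_n$.
Let $\mu$ be stalled.
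If the edge $uv$ has positive probability, then
\[
 \E_\mu y_u=\E_\mu[y_u\mid uv\text{ present}]=\E_\mu[y_v\mid uv\text{ present}]=\E_\mu y_v.
\]
If some graph in $\supp\mu$ is connected, it follows that $\E_\mu y_v=\E_\mu y_1=1$ for all $v$.
Then every graph in $\supp\mu$ is connected.
Thus $s(g)\leq n$.

For the lower bound, take disjoint vertex sets $U_1,U_2,U_3$ of size $q=\lfloor n/3\rfloor$.
Join $U_1$ to $U_2$ by a perfect matching $\pi$, join $U_2$ to $U_3$ by a perfect matching $\rho$, and join $U_3$ to $U_1$ by the identity matching.
Attach any remaining vertices as leaves.
The graph is connected exactly when $\rho\pi$ is a $q$-cycle, which holds for a fraction $1/q$ of the pairs $(\pi,\rho)$.
Call these pairs good.
A rectangle is a product of a set of rows $\pi$ and a set of columns $\rho$.

Raz and Spieker proved that $2^{\Omega(q\log\log q)}$ rectangles of good pairs are needed to cover all good pairs \cite{RazSpi1995}.
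The maps $(\pi,\rho)\mapsto(b\pi a^{-1},a\rho b^{-1})$, for permutations $a,b$, preserve rectangles and act transitively on good pairs.
If a rectangle of good pairs has density $\delta$, then $O(\delta^{-1}q\log q)$ random images of it cover all good pairs with positive probability.
So the largest such density is $\delta=2^{-\Omega(q\log\log q)}$.

We finish with a potential argument from Ref.~\cite{CLV2019}.
A threshold query has the form $F_1(\pi)+F_2(\rho)>0$.
We claim that any rectangle $R$ splits into rectangles $R_i$, each with a constant answer, such that $\sum_i|R_i|^{3/4}\leq17|R|^{3/4}$.
This is clear if $R$ has one row.
Otherwise split the rows into two parts, each with at most $2/3$ of them, such that $F_1\leq\theta$ on one and $F_1\geq\theta$ on the other.
Split the columns according to whether $\theta+F_2>0$.
Two of the four resulting rectangles have constant answers.
The other two have disjoint column sets, and hence total size at most $2|R|/3$.
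The claim follows by induction on the number of rows and concavity, since $2+17\cdot2^{1/4}(2/3)^{3/4}<17$.

A tree of depth $D$ thus yields a partition into rectangles on which $g$ is constant, with densities $\delta_i$ satisfying $\sum_i\delta_i^{3/4}\leq17^D$.
Summing over the rectangles of good pairs gives $1/q\leq\delta^{1/4}17^D$.
Hence $D=\Omega(n\log\log n)$.
\end{proof}

\section{Independent and totally symmetric priors}
\label{sec:priors}
Theorem~\ref{thm:Ueda} restricts both the prior and the security.
Our third main result removes the restriction on the security at the cost of very few auxiliary securities.
Here $\log^*N$ is the number of times $\log_2$ must be applied to $N$ to obtain a value at most $1$.
\begin{theorem}
\label{thm:priors}
For each of the following classes of priors, there is a list of Boolean securities, depending only on $N$, whose first-round prices determine $\bs$ under every prior in the class:
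\begin{enumerate}
\item[(a)] full-support priors with independent bits, using $O(\log^*N)$ securities;
\item[(b)] full-support totally symmetric priors, using at most seven securities.
\end{enumerate}
If any $g$ is traded together with this list, its second-round price is $g(\bs)$ under every prior in the class.
\end{theorem}
\begin{proof}
The last assertion follows from the first, since all players know $\bs$ after one round.
For a security $f$, put
\[
 \gamma_i=\frac{\E[f\mid\sigma_i=1]-\E[f\mid\sigma_i=-1]}2=\frac{\Cov(f,\sigma_i)}{\Var(\sigma_i)}.
\]
As in Refs.~\cite{FFPS2005,Ued2020}, its first price is a constant plus $N^{-1}\sum_i\gamma_i\sigma_i$.
It is enough to show that every nonzero $\bm{d}\in\{0,\pm1\}^N$ has $\sum_i\gamma_id_i\neq0$ for some security in the list.
We then say that this security \emph{detects} $\bm{d}$.

(a) Let $80\leq n<n'\leq\min(N,2^{n/8-2})$.
We construct $24$ securities that detect every $\bm{d}$ whose first nonzero entry has index in $(n,n']$.
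They are indexed by $(a_0,a_1)\in\{1,-1\}^2$ and $r\in\{0,1,2,3\}$.
Say that pair $l$ \emph{passes} if $\sigma_{2l-1}=\sigma_{2l}=a_{l\bmod2}$.
Among the pairs with $4l-r\leq n'$, find the first one $l$ that does not pass, and pay $\sigma_{4l-r}$.
If there is none, pay $1$.
This payoff depends only on the first $n'$ bits, so $\gamma_j=0$ for $j>n'$.

Write the first index with $d_i\neq0$ as $i=4h-r$, so that $h>n/4$.
For any pair, the probabilities of $(1,1)$ and $(-1,-1)$ have product at most $1/16$.
We can therefore choose $a_{h\bmod2}$ so that pair $h$ passes with probability at most $1/4$.
At least $(h-2)/2$ pairs $l$ with $h<l\leq2h-2$ have the opposite parity.
Choose the other sign so that at least half of these pass with probability at most $1/4$.

Let $P>0$ be the probability that pairs $1,\dots,h-1$ all pass, and let $E$ be the event that pairs $1,\dots,2h-2$ all pass.
By independence,
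\[
 \mathcal{P}(E)\leq\frac P4\,4^{-(h-2)/4}\leq\frac P{8n'}.
\]
These pairs involve only the first $4h-4<i$ bits.
So $\sum_{j\geq i}\gamma_jd_j$ can be computed conditionally on these bits and then averaged.
Outside $E$, let $l$ be the first pair that does not pass.
The conditional sum is $0$ if $l<h$, is $d_i$ if $l=h$, and has absolute value at most $1$ if $l>h$.
On $E$ it has absolute value at most $n'$.
Therefore
\[
 \Big|\sum_j\gamma_jd_j\Big|\geq\frac{3P}4-\frac P4-\frac P8>0.
\]

Offer the first $\min(N,80)$ bits themselves, and apply this construction to successive terms of $n_0=80$, $n_{t+1}=\min(N,2^{n_t/8-2})$ while $n_t<N$.
Before truncation this sequence is $80,2^8,2^{30},\dots$, so it reaches $N$ in $O(\log^*N)$ steps.

(b) For $N\leq7$, offer the bits.
Let $N\geq8$.
Identify a state with the set of players holding $1$, and write $d(T)=\sum_{i\in T}d_i$.
By symmetry all bits have the same variance, and the same mean $p=\E x_i\in(0,1)$.
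Sets of the same size have the same positive probability.
Hence, if $\mathcal{T}$ is a family of sets of equal size, the indicator of $\mathcal{T}$ fails to detect $\bm{d}$ exactly when
\begin{equation}
 \sum_{T\in\mathcal{T}}\Big(d(T)-p\sum_{i=1}^Nd_i\Big)=0.
 \label{eq:symmetric}
\end{equation}

Our first family consists of the set of all players.
If it fails to detect $\bm{d}$, then $\sum_id_i=0$.
Next split the players into three blocks of size at most $q=\lceil N/3\rceil$.
For a block $\{i_1,\dots,i_\ell\}$, choose disjoint families $\mathcal{T}_1,\dots,\mathcal{T}_\ell$ with $|\mathcal{T}_\nu|=2^{\nu-1}$, all of whose members have one common size and avoid the block.
This is possible because $\binom{N-q}{\lfloor(N-q)/2\rfloor}\geq2^q$.
The inequality is immediate for $N=8,9$, and for $N\geq10$ it follows from $N-q\geq2q-2$ and $\binom{2q-2}{q-1}\geq2^q$ for $q\geq4$.

For each block, offer the indicators of the two families
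\[
 \bigcup_\nu\mathcal{T}_\nu\qquad\text{and}\qquad\bigcup_\nu\left\{T\cup\{i_\nu\}:T\in\mathcal{T}_\nu\right\}.
\]
Suppose that none of the seven securities detects $\bm{d}$.
Subtracting the two instances of Eq.~(\ref{eq:symmetric}) for a block gives $\sum_\nu2^{\nu-1}d_{i_\nu}=0$.
The last nonzero term would exceed all the others together in absolute value, so $\bm{d}$ vanishes on each block.
\end{proof}

\section{Discussion}
\label{sec:discussion}
We have measured the computational power of a distributed information market by the number of Boolean securities it trades.
When convergence is required under every prior, almost all functions need $(\log_32+o(1))N$ securities, and no function needs more.
The functions that need few are those for which $g^{-1}(1)$ and $g^{-1}(-1)$ can be separated by a few successive hyperplane cuts.
For independent or totally symmetric priors with full support, a constant or nearly constant number of securities handles every function.

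Three quantitative questions remain open.
Theorem~\ref{thm:tree} and Proposition~\ref{prop:examples} place the largest value of $D(g)$ with $s(g)\leq k$ between $\Omega(k\log\log k)$ and $O(k^2\log^2k)$, and we have not determined it.
We do not know whether a bounded number of securities suffices in Theorem~\ref{thm:priors}(a).
Our lower bounds use priors without full support, and we have not proved them when convergence is required only for full-support priors.

The constructions rely on exact prices and on players with unlimited computing power.
In Theorem~\ref{thm:priors}, in particular, the price differences that identify the state can be exponentially small.
It would be useful to know how the number of securities changes when prices are rounded or when only simple payoff functions may be offered.

\begin{thebibliography}{99}

\bibitem{Aum1976}
R.~J. Aumann, Agreeing to disagree, Annals of Statistics 4 (1976) 1236--1239.

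\bibitem{GeaPol1982}
J.~D. Geanakoplos, H.~M. Polemarchakis, We can't disagree forever, Journal of Economic Theory 28 (1982) 192--200.

\bibitem{McKPag1986}
R.~D. McKelvey, T.~Page, Common knowledge, consensus, and aggregate information, Econometrica 54 (1986) 109--127.

\bibitem{NBGMP1990}
L.~T. Nielsen, A.~Brandenburger, J.~Geanakoplos, R.~McKelvey, T.~Page, Common knowledge of an aggregate of expectations, Econometrica 58 (1990) 1235--1239.

\bibitem{FFPS2005}
J.~Feigenbaum, L.~Fortnow, D.~M. Pennock, R.~Sami, Computation in a distributed information market, Theoretical Computer Science 343 (2005) 114--132.

\bibitem{Ued2020}
M.~Ueda, Common knowledge equilibrium of Boolean securities in distributed information market, arXiv:2002.09086 (2020).

\bibitem{CRV2012}
Y.~Chen, M.~Ruberry, J.~Wortman Vaughan, Designing informative securities, in: Conference on Uncertainty in Artificial Intelligence, 2012, arXiv:1210.4837.

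\bibitem{GroTur1991}
H.~D. Gr\"oger, G.~Tur\'an, On linear decision trees computing Boolean functions, in: International Colloquium on Automata, Languages and Programming, 1991.

\bibitem{DeMSki1999}
P.~DeMarzo, C.~Skiadas, On the uniqueness of fully informative rational expectations equilibria, Economic Theory 13 (1999) 1--24.

\bibitem{Ost2012}
M.~Ostrovsky, Information aggregation in dynamic markets with strategic traders, Econometrica 80 (2012) 2595--2647.

\bibitem{Sha1949}
C.~E. Shannon, The synthesis of two-terminal switching circuits, Bell System Technical Journal 28 (1949) 59--98.

\bibitem{Gru1960}
B.~Gr\"unbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, Pacific Journal of Mathematics 10 (1960) 1257--1261.

\bibitem{Sch2014}
R.~Schneider, Convex Bodies: The Brunn--Minkowski Theory, 2nd ed., Cambridge University Press, 2014.

\bibitem{New1965}
D.~J. Newman, Location of the maximum on unimodal surfaces, Journal of the ACM 12 (1965) 395--398.

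\bibitem{VWW2020}
S.~S. Vempala, R.~Wang, D.~P. Woodruff, The communication complexity of optimization, in: ACM--SIAM Symposium on Discrete Algorithms, 2020.

\bibitem{Jia2022}
H.~Jiang, Minimizing convex functions with rational minimizers, Journal of the ACM 70 (2022).

\bibitem{ODo2014}
R.~O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.

\bibitem{RazSpi1995}
R.~Raz, B.~Spieker, On the ``log rank''-conjecture in communication complexity, Combinatorica 15 (1995) 567--588.

\bibitem{CLV2019}
A.~Chattopadhyay, S.~Lovett, M.~Vinyals, Equality alone does not simulate randomness, in: Computational Complexity Conference, 2019.

\end{thebibliography}

\end{document}
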